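# SHARP EXACT PENALTY EXPONENTS FOR BILEVEL PROGRAMS GOVERNED BY THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the lower level of a bilevel program is the obstacle problem for the Laplacian, strong monotonicity makes the square root of the gap function an exact penalty for Lipschitz objectives. We prove that the power $3/5$ is exact at every local solution, provided that the leader has an unconstrained distributed control in $L^2$ and the objective has a Lipschitz derivative whose state component is locally bounded in $L^\infty$. No strict complementarity, second-order condition, or regularity of the free boundary is assumed. A planar tracking problem with a continuous $H^1$ obstacle shows that $3/5$ cannot be increased. We also prove that the power $2/3$ of the gap bounds the $L^1$ error for almost every constant shift of the load. For smooth objectives that are bounded below and whose state derivative is bounded and of one sign, this power is globally exact for almost every shift, under arbitrary control constraints.

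**Key words.** generalized bilevel programming problems, obstacle problem, gap function, exact penalization, error bounds, two-phase monotonicity formula

**AMS subject classifications.** 49J40, 49K21, 90C33, 35R35

## 1. Introduction.

Let $\Omega\subset R^d$ be bounded and open, let $V=H^1_0(\Omega)$ with $\|y\|^2=\int|\nabla y|^2$, and let $A=-\Delta:V\to V^*$. The norms of $V^*$ and $L^p(\Omega)$ are written $\|\cdot\|_*$ and $\|\cdot\|_p$. We fix a measurable *obstacle* $\psi$ for which
$$U=\{y\in V:\ y\ge\psi\ \text{a.e.}\}$$
is nonempty. For a *load* $\ell\in V^*$, let $S(\ell)$ be the unique $y\in U$ such that $\langle Ay-\ell,y-z\rangle\le0$ for all $z\in U$. Our subject is the generalized bilevel programming problem
$$\text{GBLP}\qquad\text{minimize } f(x,y)\qquad\text{subject to } x\in X,\quad y=S(q+x),$$
where $q\in V^*$, $\emptyset\ne X\subset L^2(\Omega)$, and $f:L^2(\Omega)\times V\to R$. The leader applies a force $x$ to a membrane, and the follower is the membrane. The standard instance is the *tracking problem*
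$$\text{TP}\qquad X=L^2(\Omega),\qquad f(x,y)=\tfrac12\|y-y_d\|_2^2+\tfrac\nu2\|x\|_2^2,\qquad \nu>0.$$

A single level formulation is obtained from the *gap function*
$$G(\ell,y):=\sup\{\langle Ay-\ell,y-z\rangle:\ z\in U\}\in[0,\infty],\qquad y\in U,$$
which vanishes only at $y=S(\ell)$. The gap is infinite unless the multiplier $u=Ay-\ell$ is nonnegative. If $u\ge0$ and $\psi\in V$, it equals the complementarity term $\langle u,y-\psi\rangle$, so the gap and Karush–Kuhn–Tucker formulations coincide. The penalized problem is
$$\mathrm P_{\theta,\mu}\qquad\text{minimize } f(x,y)+\mu\,G(q+x,y)^\theta\qquad\text{subject to } x\in X,\quad y\in U.$$
We call $G^\theta$ *exact at* a local solution of GBLP if, for some $\mu$, that point is a local solution of $\mathrm P_{\theta,\mu}$ in $L^2\times V$. We call it *globally exact* if the two problems have the same value and the same solutions for all large $\mu$. A larger $\theta$ means a weaker penalty near the feasible set, and hence a stronger theorem.

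Two exponents are familiar in finite dimensions. For affine data and a compact feasible region, Luo et al. [13] obtained $\theta=1/2$ in general and $\theta=1$ under strict complementarity. The exponent $1$ is also available at strongly stationary points that satisfy a second-order condition; see [15]. Ye, Zhu, and Zhu [18] derived exact penalties from uniform parametric error bounds and obtained $\theta=1/2$ from strong monotonicity. Their argument does not depend on the dimension. In our setting it gives
$$\|y-S(\ell)\|^2\le G(\ell,y)\qquad\forall y\in U,\tag{1}$$
so $G^{1/2}$ is exact whenever $f$ is Lipschitz in $y$. Error identities that refine (1) can be found in [16].

The exponent $1$ does not survive in function space. In the classical setting, local solutions of TP are strongly stationary [14], yet the complementarity constraint need not have a Lagrange multiplier [2]. Relaxation and penalization of this constraint underlie numerical methods [10, 11], and second-order conditions are studied in [7]. To our knowledge, no exponent above $1/2$ has been shown to work without assumptions on the unknown solution. Error bounds cannot supply one, because $1/2$ is the best exponent valid for all loads, even when the error is measured in $L^1$ (Example 5.4).

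In this paper we determine the best exponent for TP.

THEOREM 1.1. *Let $d\le3$, $q\in L^2(\Omega)$, and $y_d\in L^\infty(\Omega)$, and let $\psi$ be bounded above.*

(a) *For* TP, *the penalty $G^{3/5}$ is globally exact, and it is exact at every local solution.*

(b) *There is such an instance, with $d=2$ and $\psi\in V\cap C(\overline\Omega)$, having a global solution at which $G^\theta$ is not exact for any $\theta>3/5$.*

Theorem 3.3 extends the local part of (a) to general objectives in any dimension. The obstacle in (b) is not smooth, and we do not know whether smooth obstacles allow a larger exponent. We make no claim about infeasible local minimizers of the penalized problem; see [19] for examples with the linear gap penalty.

An error bound compares an approximate solution with one exact solution for the same load. We compare it with the average of two exact solutions for opposite perturbations of the load, so that the first-order terms of the objective cancel. The perturbation contains a measure, which the leader cannot apply. This measure is the common part of the Laplacians of two subsolutions whose product vanishes. The monotonicity formula of Alt, Caffarelli, and Friedman [1], as extended in [6], therefore limits its concentration, and it can be smoothed at a known cost.

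Section 2 establishes the splitting into two exact solutions. Section 3 derives the exact penalty and a necessary optimality condition from it. Section 4 proves Theorem 1.1(b). Section 5 treats constrained controls and generic loads, where the exponent is $2/3$.

## 2. Splitting of approximate solutions.

In this section we show that the points most favored by a gap penalty are midpoints of two exact solutions.

For $u\in V^*$ and $y\in U$, put
$$[u,y]:=\sup\{\langle u,y-z\rangle:\ z\in U\}.$$
Thus $G(\ell,y)=[Ay-\ell,y]$. The bracket is nonnegative and sublinear in $u$, and $[u,y]=[u,y']+\langle u,y-y'\rangle$. The set $U$ is closed, convex, and stable under the pointwise minimum $\wedge$. It contains every element of $V$ lying above one of its elements, so $[u,y]<\infty$ implies $u\ge0$.

We use the following standard facts [3, 12]. The map $S:V^*\to V$ is nonexpansive. A nonnegative $u\in V^*$ is a Radon measure on $\Omega$, and $\langle u,z\rangle$ is the integral of the quasi-continuous representative of $z$. Every measure between $0$ and $u$ again belongs to $V^*$.

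The first lemma collects comparison principles of classical type.

LEMMA 2.1.

(i) *Let $[u,y]=0$, $0\le u'\le cu$ for some $c>0$, and $y'\in U$ with $y'\le y$. Then $[u',y']=0$ and $\langle u',y-y'\rangle=0$.*

(ii) *If $y\in U$ and $Ay\ge\ell$, then $y\ge S(\ell)$. In particular, $S$ preserves order.*

(iii) *If $\ell_0\le\ell_i\le\ell_3$ for $i=1,2$ and $\ell_1+\ell_2=\ell_0+\ell_3$, then $S(\ell_1)+S(\ell_2)\le S(\ell_0)+S(\ell_3)$.*

(iv) *If $\zeta\in H^1(\Omega)$ and $0\le\zeta\le c$, then $\|S(\ell-\Delta\zeta)-S(\ell)\|_\infty\le c$.*

*Proof.* (i) For $z\in U$,
$$\langle u',y-z\rangle\le\langle u',y-y\wedge z\rangle\le c\langle u,y-y\wedge z\rangle\le0 .$$
Hence $[u',y]=0$, and $0\le[u',y']=-\langle u',y-y'\rangle\le0$.

(ii) Let $y_0=S(\ell)$ and $w=(y_0-y)^+$. Since $y_0-w\in U$, we have $\langle Ay_0-\ell,w\rangle\le0$. Therefore $\|w\|^2=\langle A(y_0-y),w\rangle\le0$.

(iii) Write $y_i=S(\ell_i)$, $u_i=Ay_i-\ell_i$, and $w=(y_1+y_2-y_0-y_3)^+$. By (ii), $w\le y_i-y_0$ for $i=1,2$. For these $i$ it follows that $y_i-w\in U$ and $\langle u_i,w\rangle\le0$. Thus $\|w\|^2=\langle u_1+u_2-u_0-u_3,w\rangle\le0$.

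(iv) Let $y=S(\ell)$ and $y'=S(\ell-\Delta\zeta)$ have multipliers $u$ and $u'$. Then $-\Delta(y'-y-\zeta)=u'-u$. The function $w=(y'-y-\zeta)^+$ lies between $0$ and $(y'-y)^+$, so $w\in V$ and $y'-w\in U$. Hence $\|w\|^2=\langle u'-u,w\rangle\le0$, and $y'-y\le c$. For the opposite inequality, exchange the two loads and replace $\zeta$ by $c-\zeta$. □

THEOREM 2.2. *Let $\ell\in V^*$, $g\in L^2(\Omega)$, and $s>0$. The function $\langle g,y\rangle-G(\ell,y)/s$ has a unique maximizer $\hat y$ on $U$. There exists $p\in V$ such that, with $p$ and $g$ extended by zero,*
$$\alpha:=g^++\Delta p^+\qquad\text{and}\qquad\beta:=g^-+\Delta p^-$$
*are nonnegative measures on $R^d$, and*
$$\hat y=\tfrac12\big(S(\ell+v)+S(\ell-v)\big),\qquad v:=s(g^+-\kappa)\in V^*,\tag{2}$$
*where $\kappa$ is the restriction to $\Omega$ of the measure $\alpha\wedge\beta$. If $g\ge0$, then $\kappa=0$.*

*Proof.* We first construct multipliers. Let $\sigma(b)=\inf_{z\in U}\langle b,z\rangle$, and consider on $U\times V^*$ the proper, convex, lower semicontinuous function
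$$Q(a,b)=\tfrac14\|Aa+b+\ell+sg\|_*^2-\langle\ell,a\rangle-\sigma(b).$$
We have $\|Aa+b\|_*^2=\|a\|^2+\|b\|_*^2+2\langle b,a\rangle$ and $\langle b,a\rangle\ge\sigma(b)$. So, where $Q$ is finite,
$$Q(a,b)\ge\tfrac14(\|a\|^2+\|b\|_*^2)-\tfrac12\sigma(b)-C(1+\|a\|+\|b\|_*).$$
Since $\sigma(b)\le\langle b,z_0\rangle$ for a fixed $z_0\in U$, the function $Q$ is coercive. Let $(a,b)$ be a minimizer, and define $\hat y$ and $\hat u$ by
$$2A\hat y=Aa+b+\ell+sg,\qquad \hat u=A\hat y-\ell.\tag{3}$$

Optimality in $a$ gives $\langle\hat u,z-a\rangle\ge0$ for all $z\in U$. Optimality in $b$ says that $b$ minimizes the positively homogeneous function $b'\mapsto\langle b',\hat y\rangle-\sigma(b')$ on $V^*$. The minimum must be zero, and so $\hat y\in U$ by separation. We obtain
$$[\hat u,a]=0,\qquad[b,\hat y]=0.\tag{4}$$
In particular, $\hat u\ge0$ and $b\ge0$.

For $y\in U$,
$$G(\ell,y)-s\langle g,y\rangle\ \ge\ R(y):=\langle Ay-\ell,y-a\rangle-s\langle g,y\rangle ,$$
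with equality at $\hat y$ by (4). By (3), $R(y)=R(\hat y)+\langle b,y-\hat y\rangle+\|y-\hat y\|^2$, and the middle term is nonnegative by (4). Thus $\hat y$ is the unique maximizer.

Next put $p=(\hat y-a)/s$. Equation (3) becomes
$$g-Ap=(\hat u-b)/s.\tag{5}$$
The point $y_2:=\hat y\wedge a=\hat y-sp^+=a-sp^-$ lies in $U$. Lemma 2.1(i) and (4) give
$$\langle b,p^+\rangle=0,\qquad\langle\hat u,p^-\rangle=0,\qquad[\hat u,y_2]=0.\tag{6}$$

Let $0\le\phi\in C_c^\infty(R^d)$ and $\phi_\varepsilon=\phi\min\{p^+/\varepsilon,1\}\in V$. This function lies between $0$ and a multiple of $p^+$, so $\langle b,\phi_\varepsilon\rangle=0$. By (5),
$$\int\min\{p^+/\varepsilon,1\}\,\nabla p\cdot\nabla\phi\ \le\ \langle Ap,\phi_\varepsilon\rangle\ \le\ \int g^+\phi .$$
Letting $\varepsilon\downarrow0$ shows that $\alpha\ge0$. The same argument for $-p$, with $\hat u$ and $b$ exchanged, shows that $\beta\ge0$. Since $p$ has compact support in $R^d$,
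$$\alpha(R^d)=\int g^+,\qquad\beta(R^d)=\int g^-.\tag{7}$$
In particular, $\kappa=0$ if $g\ge0$. In all cases $\kappa\in V^*$, since $0\le\kappa\le g^+-Ap^+$ on $\Omega$.

Finally, (5) says that $\hat u-b=s(\alpha-\beta)$ on $\Omega$. The positive part of this measure is $s(\alpha-\kappa)$. Hence the measure $u_1:=\hat u\wedge b$ satisfies
$$u_1=\hat u-s(\alpha-\kappa)=\hat u+sAp^+-v .$$
With $y_1:=\hat y+sp^+\in U$, this gives
$$Ay_1-(\ell+v)=u_1,\qquad Ay_2-(\ell-v)=2\hat u-u_1.$$
As $0\le u_1\le b$, Lemma 2.1(i), (4), and (6) yield $[u_1,y_1]=[u_1,\hat y]+s\langle u_1,p^+\rangle=0$. As $0\le2\hat u-u_1\le2\hat u$, they also yield $[2\hat u-u_1,y_2]=0$. Therefore $y_1=S(\ell+v)$ and $y_2=S(\ell-v)$, and their midpoint is $\hat y$. □

## 3. Exact penalization with exponent three fifths.

In this section we replace the measure $\kappa$ by an admissible control. The letter $C$ denotes constants that depend only on $d$ and $\Omega$, and in particular not on the obstacle or the load.

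We need the following theorem of Caffarelli, Jerison, and Kenig [6]. The continuity assumed there was removed by Velichkov [17]. Both references state the bound for the larger factors $r^{-2}\int_{B_r}|\xi|^{2-d}|\nabla w_i|^2$.

LEMMA 3.1 (see [6, 17]). *Let $d\ge2$. Let $w_1,w_2\in H^1(B_2)$ be nonnegative, with $\Delta w_i\ge-1$ in the sense of distributions and $w_1w_2=0$ a.e. Then, for $0<r<1$,*
$$\prod_{i=1}^2 r^{-d}\int_{B_r}|\nabla w_i|^2\ \le\ C_d\Big(1+\int_{B_2}(w_1^2+w_2^2)\Big)^2 .$$

The use of such estimates to bound the Laplacians of two phases is known from free boundary theory [1, 5].

PROPOSITION 3.2. *Let $\ell\in V^*$, $\|g\|_\infty\le1$, and $0<s\le1$. There exists $h\in L^2(\Omega)$ with $\|h\|_2^2\le Cs^{3/2}$ such that*
$$\langle g,y\rangle\le\tfrac12\langle g,S(\ell+h)+S(\ell-h)\rangle+\frac{G(\ell,y)}s+Cs^{3/2}\qquad\forall y\in U.\tag{8}$$

*Proof.* Take $\hat y,p,\alpha,\beta,\kappa,v$ from Theorem 2.2. We claim that
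$$\kappa(B_r(\xi))\le Cr^{d-1}\qquad\forall \xi\in R^d,\ r>0.\tag{9}$$
By (7), $\kappa(R^d)\le|\Omega|$. This proves (9) if $d=1$ or $r\ge1/2$.

Let $d\ge2$ and $r<1/2$. We have $\Delta p^\pm\ge-1$ on $R^d$, and $0\le p^\pm\le C$ by the maximum principle in $\Omega$. By Lemma 3.1, at least one of the two integrals $\int_{B_{2r}(\xi)}|\nabla p^\pm|^2$ is at most $Cr^d$. Suppose it is the one for $p^+$; the other case is the same with $\beta$ in place of $\alpha$. Testing $\alpha$ with a cutoff function gives
$$\kappa(B_r(\xi))\le\alpha(B_r(\xi))\le|B_{2r}|+\frac Cr\int_{B_{2r}(\xi)}|\nabla p^+|\le Cr^{d-1}.$$
This proves (9).

For $0<\lambda\le1$, let $\kappa_\lambda(\xi)=\kappa(B_\lambda(\xi))/|B_\lambda|$. Then $\kappa_\lambda\le C/\lambda$ by (9), and $\int\kappa_\lambda\le|\Omega|$. So the function $h:=s(g^+-\kappa_\lambda)$ on $\Omega$ satisfies
$$\|h\|_2^2\le Cs^2/\lambda .$$

Let $K$ be the radial function that vanishes outside $B_\lambda$ and solves $-\Delta K=\delta_0-1_{B_\lambda}/|B_\lambda|$. Its radial derivative satisfies $0\le-K'(r)\le Cr^{1-d}$. The function $\zeta=K*\kappa$ solves $-\Delta\zeta=\kappa-\kappa_\lambda$, and by (9),
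$$0\le\zeta(\xi)=\int_0^\lambda(-K'(r))\,\kappa(B_r(\xi))\,dr\le C\lambda .$$
Moreover $\zeta\in H^1(R^d)$. Indeed, it has compact support, and the Dirichlet integrals of its mollifications are at most $\sup\zeta$ times the total variation of $\Delta\zeta$.

Since $h-v=-s\Delta\zeta$ in $V^*$, Lemma 2.1(iv) gives
$$\|S(\ell\pm h)-S(\ell\pm v)\|_\infty\le Cs\lambda .$$
For $y\in U$, the maximality of $\hat y$, the inequality $G(\ell,\hat y)\ge0$, and (2) now imply
$$\langle g,y\rangle-\frac{G(\ell,y)}s\le\langle g,\hat y\rangle\le\tfrac12\langle g,S(\ell+h)+S(\ell-h)\rangle+Cs\lambda .$$
Choose $\lambda=\sqrt s$. □

THEOREM 3.3. *Let $X=L^2(\Omega)$, and let $f$ have an $L$-Lipschitz derivative on $L^2(\Omega)\times V$, where $L>0$.*

(a) *Suppose that $x$ satisfies*
$$\|\nabla_yf(x,S(q+x))\|_\infty\le L,\tag{10}$$
*and that $y\in U$ has gap $\varepsilon:=G(q+x,y)\le1$. Then there is $x'\in L^2(\Omega)$ with*
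$$\|x'-x\|_2\le C\varepsilon^{3/10},\qquad f(x',S(q+x'))\le f(x,y)+CL\,\varepsilon^{3/5}.$$

(b) *If $(x^*,y^*)$ is a local solution of* GBLP *and* (10) *holds for all $x$ near $x^*$, then $(x^*,y^*)$ is a local solution of $\mathrm P_{3/5,\mu}$ for every $\mu\ge CL$.*

*Proof.* (a) We may assume that $\varepsilon>0$. Let $y_0=S(q+x)$, and apply Proposition 3.2 with
$$\ell=q+x,\qquad g=-L^{-1}\nabla_yf(x,y_0),\qquad s=\varepsilon^{2/5}.$$
The states $y_\pm=S(q+x\pm h)$ satisfy $\|y_\pm-y_0\|\le C\|h\|_2$. Expand $f$ at $(x,y_0)$ and average over the two signs. The terms containing $\nabla_xf$ cancel, and so
$$
\begin{aligned}
\tfrac12\sum_\pm f(x\pm h,y_\pm)
&\le f(x,y_0)-L\big\langle g,\tfrac12(y_++y_-)-y_0\big\rangle+CL\|h\|_2^2\\
&\le f(x,y_0)-L\langle g,y-y_0\rangle+L\varepsilon/s+CLs^{3/2}&&\text{by (8),}\\
&\le f(x,y)+\tfrac L2\|y-y_0\|^2+CL\varepsilon^{3/5}\\
&\le f(x,y)+CL\varepsilon^{3/5}&&\text{by (1).}
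\end{aligned}
$$
One of the controls $x\pm h$ can therefore serve as $x'$.

(b) Choose $\varepsilon_0\in(0,1]$ and a neighborhood of $x^*$ so small that, whenever $\varepsilon\le\varepsilon_0$, the control $x'$ of (a) lies in a ball on which $x^*$ is optimal. Then $f(x,y)+\mu\varepsilon^{3/5}\ge f(x^*,y^*)$ for $\varepsilon\le\varepsilon_0$. For $\varepsilon>\varepsilon_0$ the same inequality holds near $(x^*,y^*)$, by the continuity of $f$. □

*Proof of Theorem 1.1(a).* The function $S(0)$ is superharmonic and minimizes $\|\cdot\|$ on $U$, so truncation gives $0\le S(0)\le\|\psi^+\|_\infty$. For $d\le3$ one has $\|A^{-1}w\|_\infty\le C\|w\|_2$. Lemma 2.1(iv) then yields
$$\|S(q+x)\|_\infty\le\|\psi^+\|_\infty+C\|q+x\|_2 .$$
Since $\nabla_yf=y-y_d$, condition (10) holds with a common $L$ on each bounded set of controls. Exactness at local solutions follows from Theorem 3.3(b).

Let $W$ be the value of TP. The controls of the pairs with $f(x,y)\le W$ form a bounded set. If such a pair has gap at most $1$, Theorem 3.3(a) applies. If its gap exceeds $1$, we use $f\ge0$. Hence there is $\mu_0$ such that
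$$f(x,y)+\mu_0G(q+x,y)^{3/5}\ge W\qquad\forall x\in L^2(\Omega),\ y\in U.\tag{11}$$
For $\mu>\mu_0$, the penalized objective exceeds $W$ at every pair with a positive gap. This proves global exactness. □

*Remark* 3.4. In the setting of Theorem 1.1, inequality (11) gives convergence rates for the optimal value with no assumption on the solutions. Relaxing the lower level to $G\le\varepsilon$ lowers the value by $O(\varepsilon^{3/5})$, and using the linear penalty $\mu G$ lowers it by $O(\mu^{-3/2})$. The bound (1) gives only $O(\varepsilon^{1/2})$ and $O(\mu^{-1})$.

The exact penalty also yields a necessary optimality condition.

COROLLARY 3.5. *Under the assumptions of Theorem 1.1, let $(x^*,y^*)$ be a local solution of* TP. *There is a constant $c$ such that, for all $s>0$,*
$$\int_{E_s}(x^*)^2\le c\,s^{3/2},\qquad E_s:=\{x^*>0,\ y^*-\psi\le sx^*\}.$$

*Proof.* Call the integral $m$. Put $x=x^*-\tau x^*1_{E_s}$, where $\tau\in(0,1]$ is small and independent of $s$. Then $f(x,y^*)\le f(x^*,y^*)-\nu\tau m/2$. By the sublinearity of the bracket,
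$$G(q+x,y^*)\le\tau\int_{E_s}x^*(y^*-\psi)\le\tau sm .$$
Exactness gives $\nu\tau m/2\le\mu(\tau sm)^{3/5}$, and the claim follows. □

Letting $s\downarrow0$ gives $x^*\le0$ a.e. on the contact set, which is a sign condition contained in strong stationarity [14]. The corollary also restricts the control near the contact set.

## 4. Optimality of the exponent.

In this section we prove Theorem 1.1(b). The obstacle has rows of thin spikes that almost touch the optimal state. An approximate solution can draw force from them at little cost in gap, while an exact solution cannot do so profitably.

### 4.1. The data.

Let $\Omega=(-2,2)^2$ and $\nu=1$. The first Dirichlet eigenvalue exceeds $1$, so $\|y\|_2\le\|y\|$.

Choose open discs $Q_k$, $k\ge1$, centered on the axis $\xi_2=0$, whose concentric doubles $2Q_k$ are disjoint and lie in $(-1,1)^2$. Choose smooth cutoff functions with values in $[0,1]$ as follows:

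- $\chi_0\in C_c^\infty(\Omega)$ equals $1$ on $(-1,1)^2$;
- $\chi_k\in C_c^\infty(Q_k)$ equals $1$ on $\frac12Q_k$;
- $\tilde\chi_k\in C_c^\infty(2Q_k)$ equals $1$ on $Q_k$.

Fix $\eta_k>0$ with $\eta_k\|\chi_k\|_{C^2}\le2^{-k}$. Constants $C_k$ depend only on $k$ and these choices. We shall take $\delta_k\in(0,2^{-k})$ sufficiently small in terms of them, and we write $\delta=\delta_k$ when $k$ is fixed.

Let $\Theta\in C^1(R)$ vanish on $(-\infty,5]$ and satisfy $\Theta''=1_{(5,7)}$. Define the Lipschitz function
$$P=\chi_0\xi_2-\sum_k\eta_k\chi_k\,\delta_k\Theta(-\xi_2/\delta_k).$$
On $Q_k$ we have $P\le\xi_2$, with equality where $\xi_2\ge0$. The product rule gives
$$AP=y_d+\sum_km_k,\qquad m_k:=\eta_k\chi_k\delta_k^{-1}1_{\{-7\delta_k<\xi_2<-5\delta_k\}},$$
with a bounded remainder $y_d$. We take this remainder as the target, and we put $q=-P$.

Along the horizontal diameter of $\frac14Q_k$, place points $(c_j,0)$ at spacing $2\delta$. Their number $N$ satisfies $1/(C_k\delta)\le N\le1/\delta$. Let $D_j,D_j',D_j''$ be the discs of radius $\delta$ with centers
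$$a_j=(c_j,2\delta),\qquad a_j'=(c_j,-2\delta),\qquad a_j''=(c_j,-6\delta).$$
Let $I_j$ be the disc with center $a_j$ and radius $\delta^3$. We call the discs $I_j$ *islands*.

Outside all islands, let $\psi$ equal the Lipschitz function
$$\psi_0=-P^+-\sum_k\tilde\chi_k\,(\delta_k-|\xi_2|)^+ .$$
On $I_j$, let
$$\psi=\max\big\{\psi_0,\ -\delta^3-3\delta\,(2\delta^{-3}|\xi-a_j|-1)^+\big\}.$$
Each island changes $\psi_0$ by a continuous function of size $O(\delta)$ and Dirichlet integral $O(\delta^2)$ that vanishes on $\partial I_j$. Since $\sum_k\delta_k<\infty$, we have $\psi\in V\cap C(\overline\Omega)$. Furthermore $\psi\le0$, and:

1. $\psi\le-\delta^3$ on $I_j$, with equality on $\frac12I_j$;
2. $\psi=0$ on $Q_k\cap\{\xi_2\le-\delta\}$, which contains $D_j'$, $D_j''$, and the support of $m_k$;
3. $P^+\le|\psi|$ outside the islands;
4. $|\psi|+P^-\ge\delta$ on $Q_k$ outside the islands.

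The pair $(x^*,y^*)=(P,0)$ is feasible. For any $x$ and any $y\in U$, write $h=x-P$ and $u=Ay-h$. Then
$$f(x,y)-f(P,0)=\tfrac12\|y\|_2^2+\tfrac12\|h\|_2^2+\sum_k\int m_ky-\langle u,P\rangle.\tag{12}$$

### 4.2. Global optimality.

Let $y=S(h)$. Then $u\ge0$, $y=\psi$ $u$-a.e., and $\|y\|\le\|h\|_2$. Also
$$\int|\psi|\,du=-\langle u,y\rangle=\langle h,y\rangle-\|y\|^2\le\tfrac14\|h\|_2^2.\tag{13}$$
Let $M_k$ be the $u$-measure of the islands in $Q_k$, and let $M_k'$ be that of the rest of $Q_k$. Put
$$E_k=\int m_ky+\int_{Q_k}P^-du+2^{-k-2}\|h\|_2^2 .$$
All three terms are nonnegative. We claim that, if $\delta_k$ is small enough, then for every $h$,
$$3\delta_kM_k\le E_k.\tag{14}$$
Assume this for the moment. Since $P\le3\delta_k$ on the islands of $Q_k$, property 3 and (13) give
$$\langle u,P\rangle\le\tfrac14\|h\|_2^2+\sum_kE_k-\int P^-du\le\tfrac12\|h\|_2^2+\sum_k\int m_ky .$$
By (12), $(P,0)$ is then a global solution.

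To prove (14), note first that property 4 and (13) give
$$\delta M_k'\le C_kE_k.\tag{15}$$
Let $J=\{j:u(I_j)>0\}$ and $n=|J|$. For $j\in J$, let $\rho_j$ be the restriction of $u$ to $I_j$, normalized to have mass one. Define
$$\Lambda(z)=\sum_{j\in J}\Big(\int z\,d\rho_j-\frac2{\pi\delta^2}\int_{D_j'}z+\frac1{\pi\delta^2}\int_{D_j''}z\Big).$$
Since $m_k=\eta_k/\delta$ on $D_j''$, properties 1 and 2 imply
$$\Lambda(y)\le-n\delta^3+C_kE_k/\delta.\tag{16}$$

For a lower bound, let $\Gamma_\omega(\xi)=-\frac1{2\pi}\log|\xi-\omega|$ and write
$$y=y_1+y_2\ \text{ on }Q_k,\qquad y_1=\int_{Q_k}\Gamma_\omega\,du(\omega).$$
Then $-\Delta y_2=h$ on $Q_k$, and interior regularity gives
$$\|y_2\|_{H^2(\frac12Q_k)}\le C_k(\|h\|_2+M_k+M_k').$$
As $y_1$ is superharmonic and $y_2$ is continuous, their sum is a quasi-continuous representative of $y$.

The rectangles $R_j=(c_j-\delta,c_j+\delta)\times(-7\delta,3\delta)$ are disjoint and lie in $\frac12Q_k$. By the Poincaré and Sobolev inequalities, $y_2$ is uniformly within $C\delta\|\nabla^2y_2\|_{L^2(R_j)}$ of an affine function on $R_j$, whose slope is at most $C\delta^{-1}\|\nabla y_2\|_{L^2(R_j)}$. On an affine function, the $j$th term of $\Lambda$ is at most $\delta^3$ times the slope in absolute value. The Cauchy–Schwarz inequality and $\delta\sqrt n\le1$ therefore give
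$$|\Lambda(y_2)|\le C\delta\sqrt n\,\|y_2\|_{H^2(\frac12Q_k)}\le C_k\big(\delta\sqrt n\,\|h\|_2+M_k+M_k'\big).\tag{17}$$

Let $\bar\Gamma_\omega(a)$ be the mean of $\Gamma_\omega$ over $B_\delta(a)$. It equals $\Gamma_\omega(a)$ if $|a-\omega|\ge\delta$, and it equals $\frac1{2\pi}\log\frac1\delta+\frac1{4\pi}(1-|a-\omega|^2/\delta^2)$ otherwise. Hence
$$\bar\Gamma_\omega\le\Gamma_\omega,\qquad|\nabla\bar\Gamma_\omega|\le C/\delta,\qquad|\nabla^2\bar\Gamma_\omega(a)|\le C(\delta+|a-\omega|)^{-2}.$$
The last bound gives
$$\sum_j\big|\bar\Gamma_\omega(a_j)-2\bar\Gamma_\omega(a_j')+\bar\Gamma_\omega(a_j'')\big|\le\sum_j\frac{C\delta^2}{(\delta+|c_j-\omega_1|)^2}\le C .$$
The first two bounds give $\int\Gamma_\omega\,d\rho_j-\bar\Gamma_\omega(a_j)\ge-C\delta^2$ for every $\omega$. If $\omega\in I_j$, this difference is at least $\frac1\pi\log\frac1\delta-C$, because $I_j$ has diameter $2\delta^3$. Summing over $j\in J$ and integrating in $\omega$, we find
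$$\Lambda(y_1)\ge\tfrac1\pi\log(1/\delta)\,M_k-C(M_k+M_k').\tag{18}$$

Combining (15)–(18) yields
$$\big(\tfrac1\pi\log(1/\delta)-C_k\big)M_k\le C_kE_k/\delta+C_k\delta\sqrt n\,\|h\|_2-n\delta^3 .$$
The last two terms sum to at most $C_k^2\|h\|_2^2/(4\delta)$, which is again bounded by a constant $C_k$ times $E_k/\delta$. So (14) holds once $\log(1/\delta_k)$ is large in terms of $k$.

### 4.3. Failure of larger exponents.

Fix $k$. Let $u$ have mass $\delta^3$ spread uniformly over each disc $\frac12I_j$ in $Q_k$. Let $-h$ have mass $\delta^3$ spread uniformly over each $D_j$, and put $y=A^{-1}(h+u)$.

The function $y$ is radial on each $D_j$ and vanishes elsewhere, and $0\le y\le C\delta^3\log(1/\delta)$. Thus $y\in U$, and for $x=P+h$,
$$G(q+x,y)=\langle u,y-\psi\rangle\le CN\delta^6\log(1/\delta)\le C\delta^5\log(1/\delta).$$
In (12) we have $\langle u,P\rangle=2N\delta^4$, $\|h\|_2^2=N\delta^4/\pi$, and $\|y\|_2^2\le CN\delta^8\log^2(1/\delta)$, while all the integrals $\int m_iy$ vanish. For small $\delta_k$, it follows that
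$$f(x,y)-f(P,0)\le-N\delta^4\le-\frac{\delta^3}{C_k}\le-\frac{\delta^3}{\log(1/\delta)} .$$
As $k\to\infty$, these pairs converge to $(P,0)$ in $L^2\times V$, by (1). If $\theta>3/5$, then for every $\mu$ their penalized values are eventually smaller than $f(P,0)$. This proves Theorem 1.1(b). □

## 5. Error bounds and exact penalties with exponent two thirds.

Section 3 used the leader's freedom to perturb the control. In this section we remove that freedom and shift the load by a constant instead.

Fix $\ell\in V^*$, and put $y_t=S(\ell+t)$, $\varphi(t)=\int y_t$, and $T=\|1\|_*^2$. By Lemma 2.1, the map $t\mapsto y_t$ is nondecreasing and convex in the order of $V$. Since $\varphi$ is also $T$-Lipschitz, its second derivative is a nonnegative measure $\gamma$ of mass at most $T$. This measure determines the relation between gap and error exactly.

PROPOSITION 5.1. *For all $t\in R$ and $s>0$,*
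$$H_t(s):=\max_{y\in U}\Big\{\|y-y_t\|_1-\frac{G(\ell+t,y)}s\Big\}=\frac1{4s}\int\big((s-|\tau-t|)^+\big)^2d\gamma(\tau).\tag{19}$$
*The maximum is attained at $\frac12(y_{t+s}+y_{t-s})$.*

*Proof.* If the gap is finite, then $y\ge y_t$ by Lemma 2.1(ii), and $\|y-y_t\|_1=\int(y-y_t)$. So Theorem 2.2 with $g=1$ identifies the maximizer. The function $sH_t(s)$ is a maximum of affine functions of $s$, and a subgradient at $s$ is
$$\tfrac12\big(\varphi(t+s)+\varphi(t-s)\big)-\varphi(t)=\tfrac12\int(s-|\tau-t|)^+d\gamma(\tau).$$
The value $H_t(s)$ lies between $0$ and this number, so $sH_t(s)\to0$ as $s\downarrow0$. Integration in $s$ gives (19). □

THEOREM 5.2. (a) *Let $c(t)\in[0,\infty]$ be the infimum of the constants $c>0$ for which*
$$\|y-y_t\|_1\le c\,G(\ell+t,y)^{2/3}\qquad\forall y\in U .$$
*For every $\lambda>0$, the set $\{t:c(t)>\lambda\}$ has Lebesgue outer measure at most $9T/(4\lambda^3)$. In particular, $c(t)<\infty$ for almost every $t$.*

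(b) *If $t$ is a random variable with density at most $\rho$, then every measurable map $t\mapsto y(t)\in U$ satisfies*
$$\mathbb E\,\|y(t)-y_t\|_1\le\Big(\frac{9\rho T}8\Big)^{1/3}\big(\mathbb E\,G(\ell+t,y(t))\big)^{2/3}.$$

*Proof.* Let $M(t)=\sup_{r>0}\gamma((t-r,t+r))/(2r)$. By (19),
$$H_t(s)=\frac1{2s}\int_0^s(s-r)\,\gamma((t-r,t+r))\,dr\le\frac{M(t)s^2}6 .$$
Moreover,
$$\inf_{s>0}\Big(\frac\varepsilon s+\frac{Ms^2}6\Big)=\Big(\frac{9M}8\Big)^{1/3}\varepsilon^{2/3}.\tag{20}$$
Hence $c(t)^3\le9M(t)/8$.The Hardy–Littlewood inequality on the line states that $|\{M>\lambda\}|\le2\gamma(R)/\lambda$. This proves (a). For (b), Fubini's theorem and (19) give $\mathbb EH_t(s)\le\rho Ts^2/6$, and we apply (20) again. □

The constant in (b) does not depend on the load or the obstacle. Thus (b) is a uniform parametric error bound in the sense of [18], for a follower who observes $t$ and a leader who does not.

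When the leader also knows $t$, the control $x$ may move the load into the exceptional set of (a). The next theorem handles this case under a sign condition. Its use of the almost everywhere differentiability of a value function is modeled on Clarke's theorem on generic calmness [8, section 6.4].

THEOREM 5.3. *Let $X\subset L^2(\Omega)$ be any nonempty set, and let $I$ be an interval. Let $f$ be bounded below and have an $L$-Lipschitz derivative, where $L>0$. Suppose that, for each $x\in X$ and $t\in I$, the derivative*
$$g_{x,t}:=-\nabla_yf(x,S(q+x+t))$$
*satisfies $0\le g_{x,t}\le L$ or $-L\le g_{x,t}\le0$. Then, for almost every $t\in I$, the penalty $G^{2/3}$ is globally exact for* GBLP *with $q$ replaced by $q+t$.*

*Proof.* Write $y_t^x=S(q+x+t)$ and $W(t)=\inf_{x\in X}f(x,y^x_t)$. Since $f$ is bounded below, it suffices to find, for almost every $t$, a constant $\mu_0$ such that
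$$f(x,y)+\mu_0\varepsilon^{2/3}\ge W(t)\quad\text{whenever}\quad x\in X,\ \ 0<\varepsilon:=G(q+x+t,y)\le1 .$$
For such pairs, (1) gives
$$f(x,y)+\tfrac L2\varepsilon\ \ge\ f(x,y_t^x)-\langle g_{x,t},y-y_t^x\rangle.\tag{21}$$
If $g_{x,t}\le0$, the right-hand side is at least $W(t)$, because $y\ge y_t^x$.

It remains to treat the set $Z$ of pairs $(x,\tau)\in X\times I$ with $g_{x,\tau}\ge0$, which we may assume nonempty. For $(x,\tau)\in Z$ and $t\in R$, define
$$\Psi_{x,\tau}(t)=f(x,y_\tau^x)-\langle g_{x,\tau},y_t^x-y_\tau^x\rangle+\tfrac12LT(t-\tau)^2,\qquad\Psi=\inf_Z\Psi_{x,\tau}.$$
Since $\|y_t^x-y_\tau^x\|^2\le T(t-\tau)^2$, we have $\Psi_{x,\tau}(t)\ge f(x,y_t^x)$. Hence $\Psi$ is finite and $\Psi\ge W$.

The convexity of $t\mapsto y_t^x$ makes $\Psi(t)-\frac12LTt^2$ concave. So $\Psi$ has a second-order expansion at almost every $t$. At such a point there is $K$ with
$$\tfrac12\big(\Psi(t+s)+\Psi(t-s)\big)\ge\Psi(t)-Ks^2\qquad\forall s\in(0,1].$$

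Let $(x,t)\in Z$ and $g=g_{x,t}$. Apply Theorem 2.2 to $g/L$. Then apply Lemma 2.1(iii) to the four loads obtained by adding $\pm sg/L$ and $\pm s$ to $q+x+t$. This gives
$$\langle g,y\rangle\le L\varepsilon/s+\tfrac12\langle g,y^x_{t+s}+y^x_{t-s}\rangle .$$
The right-hand side of (21) is therefore at least
$$\tfrac12\big(\Psi_{x,t}(t+s)+\Psi_{x,t}(t-s)\big)-\tfrac12LTs^2-\frac{L\varepsilon}s\ \ge\ W(t)-\big(K+\tfrac12LT\big)s^2-\frac{L\varepsilon}s .$$
Taking $s=\varepsilon^{1/3}$ completes the proof. □

For $d\le3$, the theorem covers the tracking objective with bounded $X$ and $I$, provided that the data are as in Theorem 1.1 and the target lies above all attainable states. The last example shows that neither the exponent nor the exceptional set can be improved in Theorems 5.2(a) and 5.3.

*Example* 5.4. Let $\Omega=(-1,1)$, $\psi=-1/2$, and $\ell=q=0$. Then
$$y_t(\xi)=\begin{cases}\frac t2(1-\xi^2)&\text{if } t\ge-1,\\[2pt]-\frac12+\frac{|t|}2\big((|\xi|-1+|t|^{-1/2})^+\big)^2&\text{if } t<-1.\end{cases}$$
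So $\varphi(t)=2t/3$ for $t\ge-1$, and $\varphi(t)=\frac13|t|^{-1/2}-1$ for $t<-1$. The measure $\gamma$ has density $\frac14|t|^{-5/2}$ on $(-\infty,-1)$ and an atom of mass $\frac12$ at $-1$. By (19), $H_{-1}(s)\ge s/8$, while for $t<-1$,
$$H_t(s)\sim\tfrac1{24}|t|^{-5/2}s^2\qquad(s\downarrow0).$$

The maximizers in (19) converge to $y_t$ as $s\downarrow0$, and their gaps tend to zero. A local error bound $\|y-y_t\|_1\le cG^\theta$ with $\theta<1$ would thus force $H_t(s)=O(s^{\theta/(1-\theta)})$. Consequently, no $\theta>2/3$ is valid at any $t<-1$, and no $\theta>1/2$ is valid at $t=-1$.

Now take $X=\{0\}$ and the tracking objective with $y_d=1$. For $t<0$ and $y$ of finite gap,
$$f(0,y)-f(0,y_t)\le-\|y-y_t\|_1+CG(t,y).$$
Hence the same limits apply to exact penalties. In particular, the assumption $X=L^2(\Omega)$ cannot be dropped from Theorem 3.3. For related comparisons of optimality systems with and without control constraints, see [9], and for the relaxed complementarity constraint, see [4].

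## REFERENCES

[1] H. W. Alt, L. A. Caffarelli, and A. Friedman, *Variational problems with two phases and their free boundaries*, Trans. Amer. Math. Soc., 282 (1984), pp. 431–461.

[2] M. Bergounioux and F. Mignot, *Optimal control of obstacle problems: Existence of Lagrange multipliers*, ESAIM Control Optim. Calc. Var., 5 (2000), pp. 45–70.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] M. Bergounioux, *Use of augmented Lagrangian methods for the optimal control of obstacle problems*, J. Optim. Theory Appl., 95 (1997), pp. 101–126.

[5] T. Briançon, M. Hayouni, and M. Pierre, *Lipschitz continuity of state functions in some optimal shaping*, Calc. Var. Partial Differential Equations, 23 (2005), pp. 13–32.

[6] L. A. Caffarelli, D. Jerison, and C. E. Kenig, *Some new monotonicity theorems with applications to free boundary problems*, Ann. of Math. (2), 155 (2002), pp. 369–404.

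[7] C. Christof and G. Wachsmuth, *On second-order optimality conditions for optimal control problems governed by the obstacle problem*, Optimization, 70 (2021), pp. 2247–2287.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

[9] F. Harder and G. Wachsmuth, *Comparison of optimality systems for the optimal control of the obstacle problem*, GAMM-Mitt., 40 (2018), pp. 312–338.

[10] M. Hintermüller and I. Kopacka, *Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm*, SIAM J. Optim., 20 (2009), pp. 868–902.

[11] M. Hintermüller, C. Löbhard, and M. H. Tber, *An $\ell_1$-penalty scheme for the optimal control of elliptic variational inequalities*, in Numerical Analysis and Optimization, Springer, Cham, 2015, pp. 151–190.

[12] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

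[13] Z.-Q. Luo, J.-S. Pang, D. Ralph, and S.-Q. Wu, *Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints*, Math. Programming, 75 (1996), pp. 19–76.

[14] F. Mignot and J.-P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22 (1984), pp. 466–476.

[15] D. Ralph and S. J. Wright, *Some properties of regularization and penalization schemes for MPECs*, Optim. Methods Softw., 19 (2004), pp. 527–556.

[16] S. Repin and J. Valdman, *Error identities for variational problems with obstacles*, preprint, arXiv:1702.08689, 2017.

[17] B. Velichkov, *A note on the monotonicity formula of Caffarelli–Jerison–Kenig*, Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl., 25 (2014), pp. 165–189.

[18] J. J. Ye, D. L. Zhu, and Q. J. Zhu, *Exact penalization and necessary optimality conditions for generalized bilevel programming problems*, SIAM J. Optim., 7 (1997), pp. 481–507.

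[19] *On local minimizers of the gap penalty for generalized bilevel programs*, preprint, arXiv:2612.32369, 2026.
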